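# Only two ways to tune a continuum of symmetric bumps in a generically perturbed ring network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bump of persistent activity can store a location in its position and the certainty of that location in its amplitude. Symmetry supplies the continuum of positions, but the continuum of amplitudes must be tuned. We ask which neurons allow this to be done with finitely many parameters. We consider neural fields on a ring with a smooth even kernel and a nondecreasing, continuous, piecewise smooth firing rate function. We study even stationary solutions that cross the thresholds of this function transversally. Each Fourier coefficient of the kernel receives an arbitrarily small independent error with a density, after which $m$ parameters of the kernel and the neurons may be adjusted freely. Almost surely, for every adjustment, a connected family of such solutions either keeps each neuron on one affine piece of the firing rate function, or has a nonempty relatively open part on which the rate profiles are trigonometric polynomials. Both mechanisms occur. For logistic neurons neither is available, and every adjustment leaves only finitely many even stationary solutions. With one parameter and nonnegative rates, a continuum of bumps confined to half the ring must consist of multiples of one profile, carried by threshold-linear neurons. The proof rests on a Gibbs phase rule for bumps.

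## 1 Introduction

While an animal holds a spatial cue in memory, neurons tuned to the cue continue to fire (Funahashi et al. 1989). The level of delay activity can depend on how well the location is known (Basso and Wurtz 1997), and theories of probabilistic population coding associate the gain of a population response with certainty (Ma et al. 2006). Ring networks account for the stored location by a bump of activity that can sit at any angle (Amari 1977; Ben-Yishai et al. 1995). In most such networks the bump relaxes to a fixed amplitude, and the certainty is lost.

Carroll, Josić and Kilpatrick (2014) showed that a ring can retain both quantities. They combined a cosine kernel with a piecewise linear firing rate function and matched the gain to the strength of excitation. This produces a disc of stationary bumps whose radial coordinate represents certainty. Like other line attractors (Seung 1996), the disc is destroyed by small changes in the parameters. Later models use a staircase nonlinearity to obtain finitely many robust amplitudes (Cihak and Kilpatrick 2024), represent certainty by transient changes in amplitude (Kutschireiter et al. 2023), or add a second field with balanced local feedback (Wojtak et al. 2021). Ságodi et al. (2024) describe the slow manifold that remains when a continuous attractor is perturbed.

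These studies leave open what it would take to *restore* the attractor. A circuit might plausibly regulate a few quantities, such as gain, threshold and total inhibition. It is much less plausible that it sets every Fourier coefficient of its connectivity. We therefore perturb the kernel slightly, preserving its symmetry, and then allow any finite number of parameters to compensate. Is the piecewise linear firing rate function of Carroll et al. a convenience, or is it forced?

We show that it is forced, with one exception. Our results concern even bumps that cross thresholds transversally, and hold for almost every perturbation. Along a continuum of such bumps, each neuron must stay on a single affine piece of its firing rate function, unless some of the rate profiles have only finitely many Fourier modes (Theorem 2). The exception is real, and gives a plane attractor built from quadratic neurons. It requires an algebraic firing rate function and excludes bumps with a silent region. Consequently, no finite number of parameters produces an exact continuum of these bumps for logistic, error function or softplus neurons. If only one parameter is available, rates are nonnegative, and the bumps occupy at most half the ring, the only possibility is the scaling mechanism of Carroll et al. (Theorem 3).

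The main step is a phase rule (Theorem 1). With $m$ parameters, bumps of equal energy that have infinitely many modes display at most $m+1$ gain profiles, up to rotation. Related genericity results include the weak Gibbs phase rule for lattice systems (Israel 1979), the infinite codimension of non-isolated critical points (Tougeron 1972), and nondegeneracy of mean-field equilibria for generic symmetric kernels $w(x,y)$ (Benaïm and Raimond 2005). Those results use perturbations rich enough to distinguish any two states. An even convolution kernel enters the energy only through the power spectrum of the firing rates, and the classical argument shows only that these spectra are linearly dependent. The new ingredient is a proof that bumps with different gain profiles almost surely have independent spectra. It needs no stability or nondegeneracy assumption on the bumps, and no regularity of the rule by which the parameters are chosen.

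## 2 Tunable bump attractor networks

We first describe the networks and their perturbations. We then reduce the stationary equation to finitely many Fourier modes.

### 2.1 The model

Let $\langle g,h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}gh\,dx$, $e_0=1$ and $e_k=\sqrt2\cos kx$ for $k\ge1$. For an even function $g$ on the ring, write $g_k=\langle g,e_k\rangle$ and $\hat g(j)=\langle g,\cos jx\rangle$, $j\in\mathbb Z$. The synaptic input $u$ evolves by

$$
\frac{\partial u}{\partial t}=-u+Wf_p(u),\qquad (Wg)(x)=\frac1{2\pi}\int_{-\pi}^{\pi}w(x-y)g(y)\,dy. \tag{2.1}
$$

The kernel is even, so $We_k=\hat w(k)e_k$. The adjustable parameter $p$ ranges over an open subset of $\mathbb R^m$. Throughout, smooth means $C^\infty$.

The firing rate function is nondecreasing in $v$ and has the form

$$
f_p(v)=\varphi_0(p,v)+\sum_{l=1}^{L}\varphi_l(p,v)\,[v-\theta_l(p)]_+ , \tag{2.2}
$$

where $[v]_+=\max(v,0)$, and the functions $\varphi_l$ and the *thresholds* $\theta_l$ are smooth. This includes smooth sigmoids ($L=0$), continuous piecewise linear functions and rectified integer powers. A constant background input can be absorbed into $f_p$.

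The kernel is

$$
w=w_p+\xi, \tag{2.3}
$$

where $w_p(x)$ is smooth in $(p,x)$ and even in $x$. The *wiring error* $\xi$ is a random smooth even function whose coefficients $\hat\xi(k)$, $k\ge0$, are independent and have densities. For example, $\hat\xi(k)$ may be uniform on $[-\varepsilon e^{-k},\varepsilon e^{-k}]$ for any $\varepsilon>0$. The perturbed network is still rotationally symmetric, so it still stores position. In each probabilistic statement below, a single event of probability one works for all $p$. Thus $p$ may be chosen with full knowledge of $\xi$.

A **state** is an even continuous solution of $u=Wf_p(u)$ such that $u'(x)\ne0$ whenever $u(x)$ is a threshold. Solutions are automatically smooth, and the last condition is empty when $L=0$. Sets of states carry the uniform topology. The *rate profile*, *gain profile* and *power spectrum* of a state are

$$
r=f_p(u),\qquad d=f_p'(u),\qquad P=(r_k^2)_{k\ge0}.
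$$

Gain profiles that agree almost everywhere are identified. A state is **band-limited** if $r$ is a trigonometric polynomial, and **broadband** otherwise.

We use the standard energy (Hopfield 1984),

$$
E=\langle uf_p(u)-F_p(u),1\rangle-\frac12\sum_{k\ge0}\hat w(k)r_k^2,\qquad F_p(v)=\int_0^v f_p. \tag{2.4}
$$

Its derivative in $u$ is $\delta u\mapsto\langle d\,(u-Wr),\delta u\rangle$, which vanishes at every state.

In the two-population network of Carroll et al. (2014), the inhibitory field enters linearly. Its stationary solutions are those of (2.1) with the effective kernel $w_{ee}-w_{ie}*w_{ei}$. Our results on states therefore apply to it as well, with the error placed in $w_{ee}$.

### 2.2 Reduction to finitely many modes

For kernels with finitely many modes the stationary equation is finite dimensional (Veltz and Faugeras 2010). For other kernels we use a Lyapunov–Schmidt reduction.

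Fix $\xi$ and a finite set $\Lambda$ of modes, and let $Q$ be the projection that deletes these modes. Let $M_\Lambda$ be the set of pairs $(p,u)$ such that $u$ is smooth and even, crosses the thresholds transversally, satisfies

$$
Qu=QWf_p(u), \tag{2.5}
$$

and makes $1-QWd$ invertible on even continuous functions. Here $d=f_p'(u)$ acts by multiplication. The set $M_\Lambda$ does not depend on the coefficients $\hat\xi(k)$ with $k\in\Lambda$.

Given a state, choose $N$ so large that

$$
4\|d\|_\infty\sum_{k>N}|\hat w(k)|\le1. \tag{2.6}
$$

Then $\|QWd\|\le1/2$ in the uniform norm whenever $\Lambda\supset\{0,\dots,N\}$, so the state belongs to all these $M_\Lambda$.

**Lemma 1.** *The set $M_\Lambda$ is a second countable smooth manifold with local coordinates $(p,(u_k)_{k\in\Lambda})$. The functions $r_k$ and $E$ are smooth on it, and $u$ depends smoothly on the coordinates in every $C^J$ norm.*

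*Proof.* Work in the even $C^J$ functions, $J\ge1$. Transversality is an open condition, and the finitely many crossing points are $C^J$ functions of $(p,u)$. Splitting the integrals at these points shows that $r_k$, $E$ and $Wf_p(u)\in C^J$ are $C^J$ functions of $(p,u)$. Since $f_p$ is continuous, the derivative of $Wf_p(u)$ in $u$ is $Wd$.

The operator $QWd$ maps $C^0$ boundedly into $C^J$, so $1-QWd$ is also invertible on $C^J$. The implicit function theorem solves (2.5) for $Qu$. By (2.5), all the $C^J$ topologies on $M_\Lambda$ agree with the uniform one. Since $J$ is arbitrary, the lemma follows. ∎

We write $M_\Lambda^n$ for the manifold of tuples $(p,u^1,\dots,u^n)$ with every $(p,u^i)\in M_\Lambda$.

Each exceptional set of errors below is a projection of a Borel set in a Polish space. It and its sections are therefore measurable for the completed measures. By independence and Fubini's theorem, it has probability zero if fixing all coefficients outside a given finite set of modes always leaves a Lebesgue null section.

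## 3 A phase rule for bumps

All states in a connected family have the same energy. To limit such families, we bound the variety of states that can share an energy level.

**Theorem 1.** *Almost surely, for every $p$ and every $c\in\mathbb R$, the broadband states of energy $c$ have at most $m+1$ gain profiles, up to rotation.*

We prove that any $m+2$ states of equal energy have dependent power spectra (Proposition 1), while broadband states with gain profiles distinct up to rotation have independent ones (Proposition 2). The theorem follows at once.

### 3.1 States of equal energy

This step is the classical argument for the Gibbs phase rule.

**Proposition 1.** *The energy is constant on each connected set of states. Almost surely, for every $p$, any $m+2$ states of equal energy have affinely dependent power spectra.*

*Proof.* Fix $\xi$ and $p$. Each state is a critical point of $E$ on the slice at $p$ of some $M_{\{0,\dots,N\}}$. By Sard's theorem the energies of states form a null set. Since $E$ is continuous, the first claim follows.

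Put $n=m+2$ and suppose the second claim fails for $\xi$. For some $N$, the offending states lie in $M^n_\Lambda$ with $\Lambda=\{0,\dots,N\}$, and their truncated spectra $P^i=((r^i_k)^2)_{k\le N}$ are affinely independent. It suffices to treat one $N$.

Fix $\hat\xi(k)$ for $k>N$, and let $z=(\hat\xi(k))_{k\le N}$ vary. Restrict to the open part of $M^n_\Lambda\times\mathbb R^{N+1}$ where the $P^i$ are affinely independent. There the equations $E(u^i)=E(u^n)$, $i<n$, define a submanifold $Y$, because their gradients in $z$ are the independent vectors $-\frac12(P^i-P^n)$.

At a point of $Y$ where all $u^i$ are states, the derivatives of $E$ in $u$ vanish. Every tangent vector therefore satisfies

$$
\tfrac12(P^i-P^n)\cdot\delta z=\big(\partial_pE(u^i)-\partial_pE(u^n)\big)\cdot\delta p,\qquad i=1,\dots,m+1.
$$

The left sides define a surjection onto $\mathbb R^{m+1}$, while the right sides lie in a subspace of dimension at most $m$. Hence not every $\delta z$ occurs, and $z$ is a critical value of the projection $Y\to\mathbb R^{N+1}$. These values form a null set by Sard's theorem. ∎

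### 3.2 Distinguishing gain profiles

The idea behind the second proposition is that a high mode of the kernel measures the gain of the network. To a first approximation, changing $\hat w(k)$ by $\zeta$ multiplies $r_k$ by $(1-\zeta\hat d(0))^{-1}$. States with different mean gains have different poles in $\zeta$, so a linear relation between their spectra should not persist. To detect the whole gain profile we use a window of consecutive modes.

**Lemma 2.** *Let $d^1,\dots,d^n$ be bounded, even, nonnegative and nonzero, with none a rotation of another. There are $\ell\ge0$ and a diagonal matrix $\Gamma$ with positive rational entries $\gamma_0,\dots,\gamma_\ell$ such that the matrices $\Gamma D^i$ have pairwise disjoint spectra, where*

$$
D^i=\big(\hat d^{\,i}(a-b)\big)_{0\le a,b\le\ell}. \tag{3.1}
$$

*Proof.* Consider one profile $d$, its matrix $D$, and the polynomial
$$\chi(x)=\det(\operatorname{diag}(x_0,\dots,x_\ell)-D).$$
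Let $H\subset\mathbb Z$ be the subgroup generated by the support of $\hat d$. Join $a,b\in\{0,\dots,\ell\}$ when $\hat d(a-b)\ne0$. For large $\ell$, the components of this graph are the intersections of the window with the cosets of $H$. Indeed, if $H\neq\{0\}$, steps of one fixed length bring any vertex near the middle of the window, and there a fixed finite sequence of steps adds a generator of $H$.

The polynomial $\chi$ is the product of the corresponding determinants over the components, and each of these is irreducible. To see this, note that it has degree one in each of its variables. A factorization would split the variables into two sets. Comparing coefficients for $a$ and $b$ in different sets gives $D_{aa}D_{bb}-D_{ab}^2=D_{aa}D_{bb}$. Thus $D_{ab}=0$, contrary to connectedness.

Suppose that the polynomials of two profiles $d,\tilde d$ have a common factor for arbitrarily large $\ell$. Their graphs then share a component, so they have the same group $H$, and on that component their matrices have the same principal minors. If $H=\{0\}$, the profiles are the same constant.

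Otherwise let $H=g\mathbb Z$. Real symmetric matrices with the same principal minors are conjugate by a diagonal matrix of signs (Engel and Schneider 1980). Translating the components and passing to a subsequence, we obtain signs $\epsilon_a$, $a\in H$, with $\epsilon_0=1$ and

$$
\hat{\tilde d}(a-b)=\epsilon_a\epsilon_b\,\hat d(a-b),\qquad a,b\in H.
$$

For $j$ in the support of $\hat d$ this gives $\epsilon_{a+j}=\epsilon_a\epsilon_j$. Hence $\epsilon$ is a character of $H$, and $\tilde d$ equals $d$ or $d(\cdot+\pi/g)$. This is excluded. The polynomials $\chi_1,\dots,\chi_n$ are therefore pairwise coprime for large $\ell$.

Each $D^i$ is positive definite, since $d^i\ge0$ is nonzero, so $\chi_i(0)\ne0$. The common zeros of $\chi_i$ and $\chi_j$, $i\ne j$, have codimension at least two in $\mathbb C^{\ell+1}$. The lines through the origin that meet them thus lie in a proper algebraic subset. Choose a positive rational point $x=(1/\gamma_a)_a$ outside all these subsets. The eigenvalues of $\Gamma D^i$ are the roots of $\mu\mapsto\chi_i(\mu x)$, so they differ for different $i$. ∎

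### 3.3 The response at high frequencies

We next show that widely separated windows respond independently, through the matrices (3.1).

Fix $\xi$, $p$ and broadband states $u^1,\dots,u^n$. Fix $N$ satisfying (2.6) for all of them, and integers $\ell\ge0$, $R\ge1$. A *placement* is a choice of $R$ disjoint windows $\{k_b,\dots,k_b+\ell\}$ with $N<k_1<\dots<k_R$. Let $S$ be their union and $\Lambda=\{0,\dots,N\}\cup S$.

Hold $p$ and the modes $u^i_k$, $k\le N$, fixed. By Lemma 1, the coefficients $r_k^i$ are smooth functions of $t^i=(u^i_k)_{k\in S}$ near its actual value $\bar t^{\,i}$. We write vectors in $\mathbb R^S$ as $\tau=(\tau_1,\dots,\tau_R)$ with $\tau_b\in\mathbb R^{\ell+1}$.

**Lemma 3.** *There is a sequence of placements, with $k_1\to\infty$, and of scales $\lambda>0$ with the following properties. For each $b$, some state has $r^i_{k_b}\neq0$. Moreover $\bar t^{\,i}/\lambda\to0$, and every Taylor coefficient at $\tau=0$ of*

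$$
\tau\mapsto\lambda^{-1}r^i_{k_b+a}(\bar t^{\,i}+\lambda\tau) \tag{3.2}
$$

*converges to the corresponding coefficient of the linear function $(D^i\tau_b)_a$.*

*Proof.* We first choose the placements, in two cases.

*Case A: every $r^i$ is smooth.* Near a crossing, $f_p=r^i\circ(u^i)^{-1}$. Thus $f_p$ is smooth on a neighborhood of the range of each $u^i$. Choose the $k_b$ among the infinitely many $k$ with $r^1_k\ne0$, so that $k_1$ and all gaps tend to infinity. Put $\kappa=1$.

*Case B: some $r^i$ is not smooth.* It is continuous and piecewise smooth. Let $j\ge1$ be the lowest order of a derivative that jumps, and let $x_1,\dots,x_h$ be the jump points of that derivative. Integration by parts gives

$$
r^i_k=k^{-j-1}\Big(\sum_{\nu=1}^hc_\nu e^{-\mathrm ikx_\nu}+O(1/k)\Big),\qquad c_\nu\ne0.
$$

The Vandermonde matrix of the numbers $e^{-\mathrm ix_\nu}$ is invertible. Hence, among any $h$ consecutive values of $k$, there is one at which the modulus of the sum exceeds a fixed positive constant. The modes with $r^i_k\ne0$ therefore have bounded gaps. Choose such modes with $k_b=bK+O(1)$ and $K\to\infty$. Put $\kappa=k_R+\ell$.

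In both cases set $\rho=\max_{i,\,k\in S}|r^i_k|$ and $\lambda=\sqrt\rho$. Then $\rho>0$ and $\rho\to0$. Continuous piecewise smooth functions have coefficients $O(k^{-2})$, so $\rho=O(\kappa^{-2})$ in Case B. In both cases, then,

$$
\lambda\to0,\qquad \rho/\lambda\to0,\qquad \lambda\kappa=O(1). \tag{3.3}
$$

The constant term of (3.2) tends to zero. So does $\bar t^{\,i}/\lambda$, because $u^i_k=\hat w(k)r^i_k$.

We now drop the index $i$. Derivatives are taken in $t$ at $\bar t$, and all bounds are uniform along the sequence of placements. Since $\hat w$ decays rapidly, the kernel of $QW$ is bounded in every $C^J$, uniformly in $\Lambda$.

*First derivatives.* By (2.5), $\partial u/\partial t_k=e_k+h_k$, where $h_k=(1-QWd)^{-1}QW(de_k)$. The functions $h_k$ are bounded in every $C^J$. Also

$$
\|h_k\|_\infty\le2\sqrt2\sum_{j>N}|\hat w(j)|\,|\langle e_j,de_k\rangle|\to0
$$

by the Riemann–Lebesgue lemma and dominated convergence. For $k,k'\in S$ we obtain

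$$
\frac{\partial r_k}{\partial t_{k'}}=\hat d(k-k')+\hat d(k+k')+o(1).
$$

This converges to the corresponding entry of $D$ if $k$ and $k'$ lie in the same window, and to zero otherwise.

*Higher derivatives.* Let $\beta$ be a multi-index with $|\beta|=j\ge2$. The chain rule gives $\partial^\beta r=d\,\partial^\beta u+T_\beta$, where $T_\beta$ is a sum of terms

$$
f_p^{(l)}(u)\,\partial^{\beta_1}u\cdots\partial^{\beta_l}u,\qquad l\ge2,\quad |\beta_\nu|\ge1,\quad\beta_1+\dots+\beta_l=\beta. \tag{3.4}
$$

By transversality this is valid in the sense of distributions. Equation (2.5) gives

$$
\partial^\beta u=QW(d\,\partial^\beta u+T_\beta). \tag{3.5}
$$

We claim that $\partial^\beta r_k=O(\kappa^{j-2})$ for $k\in S$. In Case A each $f_p^{(l)}(u)$ is bounded, so the claim follows by induction from (3.5) and $\|QWd\|\le1/2$, using only uniform norms.

In Case B, $f_p^{(l)}(u)$ is a bounded function plus derivatives of point masses of order at most $l-2$. It is thus a fixed bounded functional on $C^{l-2}$. We show by induction on $j\ge2$ that $\|\partial^\beta u\|_{C^J}=O(\kappa^{j-2})$ for every $J$. By the induction hypothesis and the formula for first derivatives, each factor in (3.4) satisfies

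$$
\|\partial^{\beta_\nu}u\|_{C^J}=O(\kappa^{|\beta_\nu|-1+J}).
$$

Let $g$ satisfy $\|g\|_{C^J}=O(\kappa^J)$ for every $J$. The product of $g$ with these $l$ factors has $C^{l-2}$ norm $O(\kappa^{j-l}\kappa^{l-2})$. Therefore $\langle T_\beta,g\rangle=O(\kappa^{j-2})$.

Taking for $g$ the translates and derivatives of the kernel of $QW$ shows that $QWT_\beta=O(\kappa^{j-2})$ in every $C^J$. Equation (3.5) gives the same bound for $\partial^\beta u$, which closes the induction. Taking $g=e_k$ proves the claim.

The Taylor coefficients of (3.2) of order $j\ge2$ are thus $O(\lambda(\lambda\kappa)^{j-2})$. They tend to zero by (3.3). ∎

### 3.4 Zeros of finite multiplicity

The constraints coming from different windows need not be transversal, and their sizes can differ enormously. We avoid both difficulties by using multiplicity in place of transversality. A finite system $G$ of smooth functions has *finite multiplicity* at a common zero if it generates an ideal $(G)$ of finite codimension in the ring of smooth germs there. The following facts are standard in singularity theory.

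**Lemma 4.** *(a) Let $G^\infty$ be a system of real quadratic forms whose only common zero in $\mathbb C^h$ is the origin. Suppose that smooth systems $G^\nu$ vanish at $0\in\mathbb R^h$, and that each of their Taylor coefficients there converges to that of $G^\infty$. Then $G^\nu$ has finite multiplicity at $0$ for large $\nu$.*

*(b) Let $G(y,t)$ be a smooth system on an open subset of $\mathbb R^q\times\mathbb R^h$. The zeros $(y,t)$ at which $G(y,\cdot)$ has finite multiplicity are covered by countably many smooth $q$-dimensional submanifolds.*

*Proof.* (a) Let $\mathfrak m$ be the maximal ideal of germs. By the Nullstellensatz, $(G^\infty)$ has some finite codimension $\mu$. The codimension of $(G)+\mathfrak m^{\mu+1}$ is an upper semicontinuous function of the Taylor coefficients of $G$ up to order $\mu$. It is therefore at most $\mu$ for $G^\nu$ when $\nu$ is large. Two consecutive ideals in the chain $(G^\nu)+\mathfrak m^l$, $0\le l\le\mu+1$, must then coincide. Nakayama's lemma gives $\mathfrak m^l\subset(G^\nu)$ for some $l$.

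(b) We use the Malgrange preparation theorem (Golubitsky and Guillemin 1973, Chap. IV). It says that a finitely generated module $A$ over the germs at $(y_0,t_0)$ is finitely generated over the germs in $y$ if $A/(y-y_0)A$ is finite dimensional.

At a zero of finite multiplicity, apply this to the germs modulo $(G)$. By the Cayley–Hamilton theorem, each coordinate $t_j$ satisfies a monic polynomial equation $\Pi_j(y,t_j)=0$ at all nearby zeros of $G$, with coefficients smooth in $y$. At any such zero, $t_j$ is a simple root of some derivative $\partial_{t_j}^{n_j}\Pi_j$, $n_j\ge0$. For each of the finitely many choices of $(n_1,\dots,n_h)$, these simple roots form a $q$-dimensional submanifold. Countably many such neighborhoods cover all the zeros in question. ∎

### 3.5 Independence of power spectra

We now use more windows than there are free parameters.

**Proposition 2.** *Almost surely, for every $p$, broadband states whose gain profiles are pairwise distinct up to rotation have linearly independent power spectra.*

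*Proof.* We define countably many null sets of errors, and then show that every failure lies in one of them.

*Step 1: the null sets.* Fix $n$, $N$, $\ell$ and a positive rational diagonal matrix $\Gamma$ of size $\ell+1$. Put

$$
q=n+m+n(N+1),\qquad R=q+1,
$$

and fix a placement of $R$ windows, with $S$ and $\Lambda$ as in Section 3.3. There are countably many choices of these data.

Let $X=\mathbb R^n\times M^n_\Lambda$, with points $(\alpha,p,u^1,\dots,u^n)$. Local coordinates on $X$ are

$$
y=\big(\alpha,\,p,\,(u^i_k)_{i\le n,\,k\le N}\big)\in\mathbb R^q,\qquad t=(u^i_k)_{i\le n,\,k\in S}.
$$

For each window define two vectors in $\mathbb R^{n(\ell+1)}$,

$$
\sigma_b=\big(u^i_{k_b+a}-\hat w(k_b+a)\,r^i_{k_b+a}\big)_{i,a},\qquad \eta_b=\big(\gamma_a\,r^i_{k_b+a}\big)_{i,a}.
$$

Let $G$ be the system

$$
\sigma_b\wedge\eta_b=0\quad(b=1,\dots,R),\qquad\sum_{i=1}^n\alpha_i(u^i_k)^2=0\quad(k\in S). \tag{3.6}
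$$

Call $\xi$ *exceptional* for the data if $G$ has a zero in $X$, of finite multiplicity in $t$, at which $\sigma_b=0$ and $\eta_b\ne0$ for all $b$.

For $\zeta\in\mathbb R^R$, let $\xi^\zeta$ be the even function obtained by adding $\zeta_b\gamma_a$ to $\hat\xi(k_b+a)$ for all $a,b$. This leaves $X$ and $\eta_b$ unchanged and replaces $\sigma_b$ by $\sigma_b-\zeta_b\eta_b$. It therefore leaves $G$ unchanged. If $\xi^\zeta$ is exceptional, then

$$
\zeta_b=\frac{\sigma_b\cdot\eta_b}{|\eta_b|^2},\qquad b=1,\dots,R,
$$

at some zero of $G$ of finite multiplicity in $t$, where $\sigma_b$ is computed with $\xi$. By Lemma 4(b), such $\zeta$ lie in countably many smooth images of $q$-dimensional manifolds. Since $R>q$, they form a null set. This holds for every $\xi$, so Fubini's theorem shows that the exceptional errors have probability zero.

*Step 2: every failure is exceptional.* Suppose the proposition fails for $\xi$. Then for some $p$ there are broadband states $u^1,\dots,u^n$, with gain profiles distinct up to rotation, such that

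$$
\sum_i\alpha_i(r^i_k)^2=0\quad\text{for all }k.
$$

After discarding terms we may assume that every $\alpha_i\ne0$. The gain profiles are nonnegative. They are nonzero, since otherwise $r^i$ would be constant. Choose $\ell$ and $\Gamma$ by Lemma 2 and $N$ by (2.6). This determines $q$ and $R$. Take the sequence of placements and scales from Lemma 3.

For each placement, the given states define a point $(\bar y,\bar t)\in X$ with $\sigma_b=0$ and $\eta_b\ne0$. It is a zero of $G$, because $u^i_k=\hat w(k)r^i_k$. It remains to show that its multiplicity is finite for some placement.

Substitute $t=\bar t+\lambda\tau$ and write $\tau_b=(\tau^1_b,\dots,\tau^n_b)$. Since $\hat w(k)\to0$, Lemma 3 gives

$$
\lambda^{-1}\sigma_b\to\tau_b,\qquad\lambda^{-1}\eta_b\to\mathcal D\tau_b,\qquad\mathcal D=\Gamma D^1\oplus\dots\oplus\Gamma D^n,
$$

in the sense of Taylor coefficients. Hence $\lambda^{-2}G(\bar y,\bar t+\lambda\tau)$ converges in the same sense to the quadratic system

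$$
\tau_b\wedge\mathcal D\tau_b=0,\qquad\sum_i\alpha_i(\tau^i_{b,a})^2=0\qquad\text{for all }a,b. \tag{3.7}
$$

Suppose that a complex solution has $\tau_b\ne0$. The first equation makes $\tau_b$ an eigenvector of $\mathcal D$. The blocks of $\mathcal D$ have disjoint spectra, so $\tau^i_b\ne0$ for exactly one $i$. The second equation then reads $\alpha_i(\tau^i_{b,a})^2=0$ for every $a$, a contradiction.

Thus (3.7) has only the zero solution. By Lemma 4(a), the multiplicity is finite for all sufficiently late placements, and $\xi$ is exceptional. ∎

Propositions 1 and 2 together prove Theorem 1.

## 4 Obtaining a continuum of bumps by finite tuning

We now apply the phase rule to families of bumps with a common center, such as a family parameterized by certainty. We first derive necessary conditions, and then show that both remaining mechanisms can be realized.

### 4.1 The two mechanisms

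**Theorem 2.** *Almost surely, for every $p$, each connected set $\mathcal K$ of states has at least one of the following properties.*

1. *All states in $\mathcal K$ have the same gain profile, and for every $x$ the function $f_p$ is affine on the interval $I_x=\{u(x):u\in\mathcal K\}$.*
2. *A nonempty relatively open subset of $\mathcal K$ consists of band-limited states.*

*Proof.* Suppose the second property fails, so that broadband states are dense in $\mathcal K$. The energy is constant on $\mathcal K$ by Proposition 1. By Theorem 1, each $|\hat d(j)|$ takes finitely many values on the broadband states of $\mathcal K$. The coefficient $\hat d(j)$ is real, and it is continuous on $\mathcal K$ by dominated convergence. It therefore takes finitely many values on the connected set $\mathcal K$, and is constant. Hence all the gain profiles agree.

Fix $x$, and take two states of $\mathcal K$ whose values at $x$ are not thresholds. Their gain profiles agree almost everywhere and are continuous at $x$, so they agree at $x$. Thus $f_p'$ takes a single value on $I_x$ outside the finite set of thresholds. Since $f_p$ is continuous, it is affine on $I_x$. ∎

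We call $f$ *algebraic* on an interval if $\Pi(v,f(v))=0$ there for some nonzero polynomial $\Pi$.

**Corollary.** *Almost surely, the following hold for every $p$. In (a)–(c), $\mathcal K$ is any connected set of nonconstant states with more than one element.*

*(a) If such a set exists, $f_p$ is algebraic and nonconstant on some interval.*

*(b) Suppose that $f_p=0$ below a threshold $\theta$ and $f_p>0$ above it, and that each rate profile in $\mathcal K$ vanishes on an arc. Then $f_p$ has an affine piece of positive slope, and the active set $\{u>\theta\}$ is the same for all $u\in\mathcal K$.*

*(c) If $w$ is real analytic and the states of $\mathcal K$ are broadband, then $f_p$ is piecewise affine on the whole range of each of them.*

*(d) If $L=0$ and $f_p$ is real analytic and not algebraic, then every even stationary solution is isolated among even stationary solutions. If $f_p$ is also bounded, there are finitely many.*

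*Proof.* (a) For a nonconstant band-limited state, $r$ and $u=Wr$ are nonconstant polynomials in $\cos x$. They satisfy a polynomial relation, so $f_p$ is algebraic on the range of $u$. If $\mathcal K$ has no such state, property 1 holds. Distinct states have distinct rate profiles, so $f_p$ is affine and nonconstant on some $I_x$.

(b) A nonzero trigonometric polynomial cannot vanish on an arc. So property 1 holds, and the affine piece is found as in (a). Suppose $u^0(x)\le\theta<u^1(x)$ for two states in $\mathcal K$. By transversality, $u^0(x')<\theta<u^1(x')$ at some $x'$ near $x$. Then $f_p$ is not affine on $I_{x'}$, a contradiction.

(c) Two distinct states $u^0,u^1\in\mathcal K$ are analytic, so they agree at only finitely many points. At every other $x$ the interval $I_x$ is nondegenerate, and $f_p''(u^0(x))=0$ unless $u^0(x)$ is a threshold. Thus $f_p''$ vanishes on the range of $u^0$ outside a finite set.

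(d) At fixed $p$ the reduction in Lemma 1 is analytic, so the states locally form a finite dimensional real analytic set. If a state is not isolated, the curve selection lemma gives a nonconstant analytic arc of states. Spatially constant states solve $v=\hat w(0)f_p(v)$ and form a closed discrete set, so some subarc avoids them. By (a) and analytic continuation, $f_p$ is algebraic, a contradiction. If $f_p$ is bounded, the set of states is compact by the Arzelà–Ascoli theorem, and hence finite. ∎

Part (b) says that a continuum of partly silent bumps cannot encode certainty in the width of the active region. It also rules out any such continuum for the rectified powers $[v]_+^j$, $j=2,3,\dots$. Part (d) covers the logistic function, $\tanh$, the error function and the softplus function $\log(1+e^v)$.

The softplus function shows why the wiring error matters. It satisfies $f(v)-f(-v)=v$. With $w=4\cos x$, every $A\cos x$ is therefore stationary, and the unperturbed network has an exact continuum of amplitudes. By (d), once the error is added, almost surely no setting of the $m$ parameters restores one.

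### 4.2 Tuning a single parameter

With one parameter, and bumps no wider than those of Carroll et al. (2014), the family is determined completely.

**Theorem 3.** *Let $m=1$ and $f_p\ge0$. Almost surely, the following holds for every $p$. Let $\mathcal K$ be a connected set of states with more than one element, whose rate profiles all vanish for $\pi/2\le|x|\le\pi$. Then $\mathcal K$ consists of multiples of a single profile $U$. Moreover, there is $s>0$ such that $f_p(v)=s[v]_+$ on the range of every state in $\mathcal K$.*

*Proof.* By Proposition 1 the power spectra of $\mathcal K$ lie on a line. For $u\in\mathcal K$ define the entire function

$$
\Phi_u(z)=\int_{-\pi/2}^{\pi/2}r(x)e^{-\mathrm izx}\,dx.
$$

Its square is the Fourier transform of a function supported in $[-\pi,\pi]$. Such a transform is determined linearly by its values at the integers, which here are the entries of the power spectrum up to fixed factors. Hence

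$$
\Phi_u^2=A+c(u)B
$$

for fixed entire functions $A,B$ and a continuous real function $c$. The set $\mathcal K$ is infinite and $u\mapsto\Phi_u^2$ is at most two-to-one. Therefore $B\not\equiv0$, and $c(\mathcal K)$ is a nondegenerate interval.

Suppose $A/B$ is nonconstant. By Picard's theorem it omits at most two values. Its critical values, and its values at the zeros of $B$, form a countable set. So $A+cB$ has a simple zero for some $c\in c(\mathcal K)$, which is impossible for a square.

Thus $A/B$ is constant. The functions $\Phi_u$ are proportional, and so are the rate profiles and the states $u=Wr$. Write the states as $\mu U$, where $U\neq0$ and $\mu\ge0$ ranges over an interval with $1$ in its interior. Their rate profiles are $\mu f_p(U)$, so

$$
f_p(\mu v)=\mu f_p(v)\quad\text{for all these }\mu\text{ and all }v\text{ in the range of }U. \tag{4.1}
$$

It follows that $f_p(v)/v$ is constant on the positive part of that range, and also on the negative part. Since $f_p$ is nonnegative and nondecreasing, the second constant is zero. Since $f_p(U)\not\equiv0$, the first is some $s>0$. Equation (4.1) extends the formula $f_p(v)=s[v]_+$ to the ranges of the other states. ∎

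### 4.3 Existence and stability

Finally, each alternative in Theorem 2 can be maintained against small wiring errors.

**Proposition 3.** *(a) Let $f_p(v)=p[v]_+$. For every smooth even $w$ close enough to $2\cos x$ in $C^1$, there are a gain $p$ and a profile $U$ such that $AU$ is a broadband state for all $A>0$.*

*(b) Let $f(v)=[1+v]_+^2$, and use three parameters to set $\hat w(0)=\hat w(2)=0$ and $\hat w(1)=1/2$. Whatever the other coefficients are, $A\cos x$ is a band-limited state for $0\le A<1$. Its gain profile depends on $A$.*

*In either case, suppose that $\|d\|_\infty\sup_{k\ge0,\,k\ne1}|\hat w(k)|\le1/2$. Then the linearization of (2.1) on $L^2$ has a double eigenvalue at zero, and the rest of its spectrum lies in $(-\infty,-1/2]$.*

*Proof.* (a) We solve $U=pW[U]_+$ for $p$ and $U=\cos x+h$, where $h$ is even, of class $C^1$, and orthogonal to $\cos x$. For $w=2\cos x$, a solution is $p=2$, $h=0$. The derivative there is

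$$
(h,\delta p)\mapsto h-2W\big(\mathbf 1_{|x|<\pi/2}\,h\big)-\tfrac12\,\delta p\cos x.
$$

The last two terms are multiples of $\cos x$, so this map is an isomorphism. The implicit function theorem gives a solution for nearby $w$. It crosses zero transversally and is silent on an arc, so it is a broadband state. By homogeneity, so are its positive multiples.

(b) The rate profile is

$$
(1+A\cos x)^2=1+\tfrac12A^2+2A\cos x+\tfrac12A^2\cos2x,
$$

which $W$ maps to $A\cos x$. The gain profile is $2(1+A\cos x)$.

The linearization is $-1+Wd$. The nonzero eigenvalues of $Wd$, with multiplicity, are those of the compact self-adjoint operator $d^{1/2}Wd^{1/2}$. This is the sum of an operator of rank two and an operator of norm at most $1/2$, so at most two of its eigenvalues exceed $1/2$. But $Wd$ fixes $U$ and $U'$ in case (a), and fixes $\cos x$ and $\sin x$ in case (b). ∎

For kernels with only a constant and a cosine mode, the critical gain in (a) is the amplitude instability of the threshold-linear ring model (Ben-Yishai et al. 1995; Hansel and Sompolinsky 1998). The additional balance condition $\hat w(0)=0$ imposed by Carroll et al. (2014) is not needed once the gain is adjusted. If $w$ is $2\cos x$ plus a small negative constant, then $U$ is $\cos x$ plus a negative constant. It is active on less than half the ring, and this persists for nearby kernels. Families of the kind described in Theorem 3 thus exist for an open set of kernels.

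## 5 Discussion

We have determined how a generically perturbed ring network can recover a continuum of symmetric bumps by adjusting finitely many parameters. Either every neuron keeps its incremental gain as the stored value changes, or part of the family has band-limited firing rates. The cost of tuning differs sharply between neuron models. In the networks of Proposition 3, threshold-linear neurons need one parameter, and three suffice for quadratic neurons that all remain active. For logistic neurons no finite number suffices. The piecewise linear construction of Carroll et al. (2014) is therefore more than a solvable example: for the bumps considered here, its affine pieces are necessary whenever there is a silent region.

The two mechanisms have different signatures. Under the first, the set of active rectifying neurons does not change with certainty. In the setting of Theorem 3, certainty multiplies a fixed tuning curve, which is the form assumed in gain-based population codes (Ma et al. 2006). Under the second, no arc of neurons is silent. In the quadratic example, certainty changes the depth of modulation around a positive baseline, together with the gain of individual neurons.

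Our results concern exact stationarity. They do not bound the speed of drift along an approximate continuum, which may be slow enough for a given task (Ságodi et al. 2024). They also do not cover discontinuous firing rate functions, tangential threshold crossings, or the two-field model of Wojtak et al. (2021). Two further assumptions are used in an essential way. The energy (2.4) is generally unavailable when excitatory and inhibitory populations are both nonlinear. Evenness makes the power in each mode a single square, which is why (3.7) has no nonzero complex solution. Whether the same two mechanisms are the only ones for asymmetric bumps, or for several nonlinear populations, remains open.
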